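# Optimal Doubly Stochastic Schedules for Reduced-Communication Diffusion LMS: Within Logarithmic Factors on Every Network, Within a Constant on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask how close the diffusion least mean-square algorithm can come to fully connected performance when its links and weights may change at every iteration under a communication budget. We consider $K$ nodes with identical data statistics and stationary, data-independent schedules of doubly stochastic weights. No other stationary schedule matches the fully connected network as the step-size $\mu$ vanishes. Suppose that a fraction $r$ of the nodes may consult their neighbors per iteration. For small $\mu$, the least possible excess network mean-square deviation on any connected graph is $\mu^2(\Psi+1/r)$, up to polylogarithmic factors and an additive $O(\mu^2)$ term. Here $\Psi$ is an explicit function of the vertex separators of the graph. For the worst node, $\Psi$ is replaced by the smallest maximum degree of a spanning tree. The upper bounds use at most one link per node per iteration, while the lower bounds allow any number. On long lines and rings, the exact order is $\mu^2(\log K)^2/r$.

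## 1. Introduction

In a diffusion network, every node updates its estimate of a common parameter vector with its own data and then averages the result with those of its neighbors [1], [2]. With suitable weights and a vanishing step-size, each node attains the mean-square deviation (MSD) of a fully connected network. At a positive step-size there is an excess, which depends on the topology and on how much the nodes communicate.

Communication is usually the scarce resource, so one would like to know the smallest excess that a given graph and a given budget permit. This requires an optimization over all ways of choosing links and weights in time.

Earlier work mostly evaluates particular choices. Arablouei, Werner, Doğançay, and Huang [3] compute the steady-state MSD of the reduced-communication diffusion least mean-square (RC-DLMS) algorithm, in which every node consults a random subset of its neighbors. Random link activation is studied in [4]–[6] and single-link selection in [7]. For a fixed symmetric combination matrix with eigenvalues $\lambda_i$, the excess is governed by $K^{-1}\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. This quantity and close relatives appear in noisy consensus [8], [9] and in refined analyses of decentralized gradient descent [10], [11]. On a ring it is at least of order $K$, and spatially invariant first-order dynamic feedback does not improve this scaling [12]. The one-peer schedules of [13], [14] average quickly but need long-range links. Methods with additional state, such as [15], accelerate averaging by changing the recursion.

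In this paper, we keep the recursion and optimize over all stationary doubly stochastic schedules. For identical nodes and small step-sizes, we determine the optimal excess on every connected graph up to polylogarithmic factors and an additive $O(\mu^2)$ term. We do so for both the network MSD and the worst node. The answers depend on vertex separators and not on eigenvalues. On lines and rings, we prove a lower bound that matches our construction up to a constant. Its proof shows that the different scales of mixing compete for a limited number of crossings between trajectories.

## 2. Algorithm description

### 2.1. Diffusion least mean-square algorithm

Let $G$ be a connected undirected graph with $K\ge2$ nodes. At time $n$, node $k$ observes $\mathbf x_{k,n}\in\mathbb R^L$ and $y_{k,n}=\mathbf x_{k,n}^T\mathbf h+v_{k,n}$. It estimates $\mathbf h$ through

$$\mathbf z_{k,n}=\mathbf w_{k,n-1}+\mu\mathbf x_{k,n}(y_{k,n}-\mathbf x_{k,n}^T\mathbf w_{k,n-1}),\qquad \mathbf w_{k,n}=\sum_l b_{k,l,n}\mathbf z_{l,n}.\tag{1}$$

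The matrix $\mathbf B_n=[b_{k,l,n}]$ is nonnegative with unit row sums, and $b_{k,l,n}=0$ unless $l=k$ or $l$ is a neighbor of $k$. The *fully connected network* uses $\mathbf B_n=\boldsymbol\Pi=\mathbf 1\mathbf 1^T/K$.

### 2.2. Reduced-communication schedules

A *schedule* is a stationary random sequence $(\mathbf B_n)_{n\in\mathbb Z}$. This covers fixed weights and the independent selections of [3], [4]. It also covers periodic sequences with a uniformly random phase, whose MSD is the average over one period.

A schedule is *balanced* if $\mathbf B_n$ is almost surely doubly stochastic. It has *budget* $r\in(0,1]$ if the expected fraction of nodes with $b_{k,k,n}<1$ is at most $r$. These nodes may consult any number of neighbors, so $r=1$ is no restriction.

An *exchange* between two nodes applies the matrix $\begin{bmatrix}1-\alpha&\alpha\\ \alpha&1-\alpha\end{bmatrix}$, with $\alpha\in[0,1]$, to their estimates. For $\alpha=1$ it is a *swap*. A schedule is *pairwise* if it is periodic and each iteration consists of exchanges between disjoint pairs of neighbors. Such a schedule is balanced, and its budget bounds the average number of messages per node per iteration.

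## 3. Performance analysis

### 3.1. Assumptions

*A1*: The regressors are independent and identically distributed over $k$ and $n$. They satisfy $\mathbf R=E[\mathbf x\mathbf x^T]\succ0$ and $E[(\mathbf x^T\mathbf R^{-1}\mathbf x)\mathbf x\mathbf x^T]\preceq\kappa\mathbf R$.

*A2*: The noise is independent and identically distributed, is independent of the regressors, and has mean zero and variance $\zeta^2>0$.

*A3*: The schedule is independent of the data.

Zero-mean Gaussian regressors have $\kappa=L+2$. We put $\beta=\kappa\lambda_{\max}(\mathbf R)$ and assume $\mu\beta\le1/4$. Section 3.10 relaxes A1 and A2. Throughout, $\ell=\lceil\log_2K\rceil$, and $c,C$ denote positive absolute constants that may change from line to line.

### 3.2. Main result

Let $\eta_k=\lim_nE\|\mathbf w_{k,n}-\mathbf h\|^2$, and let $\eta^c$ be its value in the fully connected network. The normalized excess MSDs are

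$$\Gamma_k=\frac{\eta_k-\eta^c}{\mu^2\zeta^2\operatorname{tr}\mathbf R},\qquad\Gamma=\frac1K\sum_k\Gamma_k.$$

Let $\Delta$ be the smallest maximum degree of a spanning tree of $G$, and define

$$\Psi=\max_{S\neq\emptyset}\ \frac1{K|S|}\Big(\sum_{Q}\sqrt{|Q|}\Big)^2.\tag{2}$$

Here $S$ is a set of nodes and $Q$ runs over the components of $G-S$. Taking $|S|=1$ gives $\Psi\ge1/2$. There are at most $\Delta|S|$ components, so Cauchy–Schwarz gives $\Psi\le\Delta$.

**Theorem 1.** *Under A1–A3, the following hold for every $G$ and every $r\in(0,1]$.*

*(a) Some pairwise schedule with budget $r$ has $\Gamma\le C(\Psi+1/r)\ell^8$ for all $\mu\beta\le1/4$. Every balanced schedule with budget $r$ has*

$$\Gamma+1\ge c(\Psi+1/r)\quad\text{if}\quad\mu\beta K(\Psi+1/r)\le c.$$

*(b) Some pairwise schedule with budget $r$ has $\max_k\Gamma_k\le C(\Delta+1/r)\ell^2$ for all $\mu\beta\le1/4$. Every balanced schedule with budget $r$ has*

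$$\max_k\Gamma_k+1\ge c(\Delta+1/r)\quad\text{if}\quad\mu\beta(K+1/r)\le c.$$

*(c) Suppose that the nodes can be numbered $1,\dots,K$ so that neighbors differ by at most $b$. Every balanced schedule with budget $r$ has*

$$\Gamma\ge(c\ell^2/b-1)/r\quad\text{if}\quad\mu\beta K/r\le c.$$

Lines and rings have $\Delta\le2$ and $b\le2$. For large $K$ and step-sizes as in (c), their optimal excess is therefore $\Theta(\ell^2/r)$, both on average and at the worst node. The next result explains the restriction to balanced schedules and shows what independent link selection loses.

**Proposition 1.** *Assume A1–A3. (i) If a schedule is not balanced, then $\liminf_{\mu\to0}\eta_k/\eta^c>1$ at every node. (ii) On a line, every balanced schedule with independent $\mathbf B_n$ and budget $r$ has $\Gamma+1\ge cK/r$ if $\mu\beta K^2/r\le c$.*

### 3.3. Variance relation

Let $\boldsymbol\Phi_n(t)=\mathbf B_n\cdots\mathbf B_{n-t+1}$, and let $\varphi_k(t)\ge1/K$ be the expected squared norm of its $k$th row. Define

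$$\mathcal E_k(H)=\sum_{t=1}^H\big(\varphi_k(t)-1/K\big).$$

Write $\varphi(t)$ and $\mathcal E(H)$ for the averages over $k$.

**Lemma 1.** *Every schedule satisfies $\Gamma\le6\mathcal E(\infty)$ and $\max_k\Gamma_k\le6\max_k\mathcal E_k(\infty)$. If $2H\mu\beta\le1$, then $\Gamma_k\ge\mathcal E_k(H)/4$.*

*Proof.* A1 gives $E(\mathbf x\mathbf x^T)^2\preceq\beta\mathbf R$. Adaptation therefore contracts the response to the initial errors in mean square. Combination does not increase its maximum over the nodes, so we may start from zero error.

Put $\mathbf F=\mathbf I-\mu\mathbf R$ and $\mathcal M(\mathbf P)=E[(\mathbf x\mathbf x^T-\mathbf R)\mathbf P(\mathbf x\mathbf x^T-\mathbf R)]$. With $\check{\mathbf w}=\mathbf w-\mathbf h$, adaptation maps $\check{\mathbf w}$ to $\mathbf F\check{\mathbf w}+\mu\boldsymbol\xi$, where $\boldsymbol\xi=\mathbf xv-(\mathbf x\mathbf x^T-\mathbf R)\check{\mathbf w}$. Given the schedule, the vectors $\boldsymbol\xi$ are uncorrelated over nodes and time. The conditional error covariances thus obey

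$$\mathbf P_{k,n}=\mu^2\sum_{t\ge1}\sum_l\boldsymbol\Phi_n(t)_{kl}^2\,\mathbf F^{t-1}\big(\zeta^2\mathbf R+\mathcal M(\mathbf P_{l,n-t})\big)\mathbf F^{t-1}.\tag{3}$$

Squared row norms lie in $[1/K,1]$. Induction, followed by a monotone limit as the starting time recedes, shows that (3) holds in steady state with $\mathbf P^c\preceq\mathbf P_{k,n}\preceq\mathbf P^o$. Here $\mathbf P^c$ and $\mathbf P^o$ belong to the fully connected network and to an isolated filter.

Subtract the equation for $\mathbf P^c$ from (3) and keep only the term $\zeta^2\mathbf R$. This gives $\Gamma_k\ge\sum_t(1-\mu\beta)^{2(t-1)}(\varphi_k(t)-1/K)$, which implies the lower bound.

The trace of the isolated recursion gives $\operatorname{tr}(\mathbf R\mathbf P^o)\le\mu\zeta^2\operatorname{tr}\mathbf R$. Hence $\operatorname{tr}\mathcal M(\mathbf P)\le\zeta^2\operatorname{tr}\mathbf R$ for $0\preceq\mathbf P\preceq\mathbf P^o$. In the terms containing $\mathcal M(\mathbf P_{l,n-t}-\mathbf P^c)$, use $\Phi_{kl}^2\le2(\Phi_{kl}-1/K)^2+2/K^2$. With $\bar{\mathbf P}=K^{-1}\sum_lE\mathbf P_{l,n}-\mathbf P^c$, we obtain

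$$\eta_k-\eta^c\le4\mu^2\zeta^2\operatorname{tr}(\mathbf R)\,\mathcal E_k(\infty)+\frac{2\mu^2}K\operatorname{tr}\big[(\mathbf I-\mathbf F^2)^{-1}\mathcal M(\bar{\mathbf P})\big].$$

Since $\mathbf I-\mathbf F^2\succeq\mu\mathbf R$, the last term is at most $(2\mu\beta/K)\operatorname{tr}\bar{\mathbf P}$. Thus $\Gamma_k\le4\mathcal E_k(\infty)+\Gamma/4$, which gives both upper bounds. ∎

*Proof of Proposition 1.* (i) Let $\mathbf u=\mathbf 1^T/K$. Compare the $k$th rows of $\boldsymbol\Phi_n(t)$ and $\boldsymbol\Phi_n(t+1)$ with $\mathbf u$, and use $\|\mathbf B_n\|_2^2\le K$. For every $t$,

$$0<E\|\mathbf u\mathbf B_n-\mathbf u\|^2\le2K(\varphi_k(t)-1/K)+2(\varphi_k(t+1)-1/K).$$

So $\mathcal E_k(H)$ grows linearly in $H$. By Lemma 1, $\eta_k-\eta^c$ is at least a positive multiple of $\mu$, whereas $\eta^c=O(\mu)$.

(ii) The mean matrix is tridiagonal and doubly stochastic, hence symmetric. Its superdiagonal sums to at most $rK/2$. The test vector $(k-(K+1)/2)_k$ gives $\lambda_2\ge1-8r/K^2$. By Jensen's inequality, $\varphi(t)-1/K\ge\lambda_2^{2t}/K\ge1/(2K)$ for $t\le K^2/(32r)$. Apply Lemma 1. ∎

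### 3.4. Lower bounds from separators

Fix a balanced schedule with budget $r$. On average over $k$, node $k$ consults nobody during $t$ given iterations with probability at least $1-rt$. Its row is then a unit vector. Summing over $t\le1/(2r)$ gives

$$\mathcal E(\lceil1/r\rceil)\ge1/(8r)-1/4.\tag{4}$$

For a component $Q$ of $G-S$, put $f_Q=E\sum_{k\in Q,\,l\in S}b_{k,l,n}$. Unit column sums imply $\sum_Qf_Q\le|S|$.

Start a random walk uniformly in $Q$, with transition matrices $\mathbf B_n,\mathbf B_{n-1},\dots$. Its probability at any node never exceeds $1/|Q|$. It therefore leaves $Q$ within $t$ steps with probability at most $tf_Q/|Q|$. By Cauchy–Schwarz,

$$\sum_{k\in Q}(\varphi_k(t)-1/K)\ge\frac9{16}-\frac14=\frac5{16}\qquad\text{if }4tf_Q\le|Q|\le K/4.\tag{5}$$

*Network MSD.* Let $S$ attain (2), and let $Z=\sum\sqrt{|Q|}$ over the components with $|Q|\le K/4$. At most three components are larger, so $Z^2/(K|S|)\ge\Psi/2-9$. We may assume $Z>0$, since otherwise $\Psi\le18$.

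For the small components, put $g_Q=f_Q+|S|\sqrt{|Q|}/Z$. Then $\sum g_Q\le2|S|$ and $|Q|/g_Q\le K\Psi$. By (5) and Cauchy–Schwarz,

$$K\mathcal E(\lceil K\Psi\rceil)\ge\frac5{16}\sum_Q\Big\lfloor\frac{|Q|}{4g_Q}\Big\rfloor\ge\frac{5Z^2}{128|S|}-K.$$

Together with (4), Lemma 1 and $\Gamma\ge0$, this proves the lower bound in (a).

*Worst node.* Win's theorem [16] states the following for $d\ge3$. If $G-S$ has at most $(d-2)|S|+2$ components for every $S$, then the connected graph $G$ has a spanning tree of maximum degree at most $d$. For $\Delta\ge4$, some nonempty $S$ therefore leaves $N\ge(\Delta-3)|S|+3$ components. In particular,

$$\Delta\le3+\sqrt{K\Psi}.\tag{6}$$

Let $\Delta\ge8$. Some component has $|Q|/K+f_Q/|S|\le2/N$. Then $|Q|\le K/4$ and $f_Q\le2/(\Delta-3)$. Sum (5) over $t\le|Q|(\Delta-3)/8\le K$ and divide by $|Q|$. This gives $\max_k\mathcal E_k(K)\ge5(\Delta-3)/128-1$. With (4) and Lemma 1, the lower bound in (b) follows.

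### 3.5. Lower bound on lines and rings

We prove (c). Given the schedule, let $X$ and $Y$ be independent two-sided Markov chains with uniform marginals and transition matrix $\mathbf B_{-s}$ at step $s$. After averaging over the schedule, the pair is stationary.

A *crossing* occurs at step $s$ if the sign of $X-Y$, taken in $\{-1,0,1\}$, changes between times $s$ and $s+1$. This requires that one chain moves and that $|X_s-Y_s|\le2b$. A crossing therefore has probability at most $10br/K$.

Let $D_t$ be the event that crossings occur both in steps $[-t,-1]$ and in steps $[0,t-1]$. Let $\rho(d)$ be the probability of a crossing at step $0$ whose successor is at step $d$. Stationarity gives $\Pr(D_t)\le\sum_{d<2t}d\rho(d)$. For any sequence with $t_{j+1}=2t_j$, it follows that

$$\sum_j\frac{\Pr(D_{t_j})}{t_j}\le4\sum_d\rho(d)\le\frac{40br}K.\tag{7}$$

We now show that good mixing at scale $t$ makes $D_t$ likely. Let $\omega(t)$ be the expected entropy of a uniformly chosen row of $\boldsymbol\Phi_n(t)$. It is nondecreasing and lies in $[0,\ln K]$. Entropy increments are used to compare walks in random environments in [17].

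**Lemma 2.** *There are absolute constants $c_0,c_1>0$ such that, if $\omega(2t)-\omega(t)\le8$ and $\varphi(2t)\le c_0$, then $\Pr(D_t)\ge c_1/(K\varphi(2t))$.*

*Proof.* Let $U$ and $V$ be the transition matrices over $[-t,0]$ and $[0,t]$, and put $W=UV$ and $\lambda=e^{48}$. Call a triple $(a,x,a')$ *regular* if

$$U_{ax}\le\lambda W_{aa'},\qquad V_{xa'}\le\lambda W_{aa'},\qquad W_{aa'}\le8\varphi(2t).$$

At $(X_{-t},X_0,X_t)$, the variable $I=\ln(U_{ax}/W_{aa'})$ has mean $\omega(2t)-\omega(t)\le8$. Double stochasticity gives $Ee^{-I}\le1$. Hence $E\max(I,0)\le9$, and the first condition fails with probability at most $3/16$. The same holds for the second condition. The third fails with probability at most $1/8$, because $W_{aa'}$ has mean $\varphi(2t)$. The triple is thus regular with probability at least $1/2$.

Resample the middle point given the endpoints. Define

$$m(x,y)=\sum_{a,a'}\frac{U_{ax}U_{ay}V_{xa'}V_{ya'}}{W_{aa'}},$$

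where the sum is over pairs with $W_{aa'}>0$ for which both $(a,x,a')$ and $(a,y,a')$ are regular. Jensen's inequality gives $K^{-1}E\sum_{x,y}m(x,y)\ge1/4$.

Define the overlaps $o^-(x,y)=\sum_a\min(U_{ax},U_{ay})$ and $o^+(x,y)=\sum_{a'}\min(V_{xa'},V_{ya'})$. Regularity implies $V_{xa'}V_{ya'}\le\lambda W_{aa'}\min(V_{xa'},V_{ya'})$, and likewise for $U$. Therefore

$$m\le\lambda(U^TU)_{xy}\,o^+,\qquad m\le\lambda(VV^T)_{xy}\,o^-,\qquad m\le8\lambda^2\varphi(2t).$$

Set $\epsilon=1/(16\lambda)$. Both $U^TU$ and $VV^T$ are doubly stochastic. Pairs with either overlap below $\epsilon$ thus contribute at most $1/8$ to $K^{-1}\sum m$. By the third inequality, the expected number of other pairs is at least $K/(64\lambda^2\varphi(2t))$. With $c_0=1/(128\lambda^2)$, at least half of this amount comes from pairs with $x\ne y$.

Condition on the schedule and on $(X_0,Y_0)=(x,y)$ for such a pair. Two independent variables whose laws have overlap $\epsilon$ satisfy either weak ordering with probability at least $\epsilon^2/2$. A past crossing and a future crossing therefore each have probability at least $\epsilon^2/2$, and they are independent. Each pair $(x,y)$ has probability $K^{-2}$, which proves the lemma. ∎

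We may assume that $J=\lfloor\log_2K\rfloor\ge5$. Take $t_j=2^j\lceil1/r\rceil$ for $J/2\le j<J$, and put $H=K\lceil1/r\rceil$. The function $\varphi$ is nonincreasing, so

$$\sum_{t\le H}\varphi(t)\ge\sum_jt_j\varphi(2t_j).$$

If some $\varphi(2t_j)>c_0$, this sum is at least $c\sqrt K/r$. Otherwise, note that the entropy increments sum to at most $\ln K$. Lemma 2 then applies to at least $J/4$ indices. Over these indices, (7) gives

$$\sum_j\frac1{t_j\varphi(2t_j)}\le Cbr.$$

Cauchy–Schwarz yields $\sum_jt_j\varphi(2t_j)\ge cJ^2/(br)$. In both cases $\mathcal E(H)\ge(c\ell^2/b-2)/r$, and Lemma 1 proves (c).

### 3.6. A schedule for the line

A *round* on a line is a set of exchanges between disjoint consecutive pairs. We repeatedly use the following fact: multiplying by a doubly stochastic matrix, on either side, increases neither the largest entry nor the Frobenius norm.

**Lemma 3.** *A line of $s$ nodes has a program of between $s$ and $Cs\log(2s)$ rounds whose product is exact averaging. Repeat the program periodically, and let $\gamma(t)$ be the largest entry of a product of $t$ consecutive rounds, averaged over the starting round. Then*

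$$\sum_{t\ge1}(\gamma(t)-1/s)\le C\log^2(2s).$$

Recursive exact averaging by pairs is familiar from [14], and routing by swaps from [18]. Here the small scales must keep mixing while estimates travel over the large ones.

*Proof.* Let $J=\max(1,\lceil\log_2s\rceil)$, and choose $A=2^a\in[32J,64J)$. For $j\le J$ and $m\le2^j$, we build a program $\mathcal P_j(m)$ on $m$ nodes. It consists of $2^j$ *slots* whose lengths do not depend on $m$. The program $\mathcal P_0$ is one slot of $A$ idle rounds.

*Construction.* Split the line into halves of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. The program $\mathcal P_j(m)$ runs $\mathcal P_{j-1}$ on both halves in parallel, twice. Only the first pass is modified.

During that pass, we interleave the estimates of the two halves. Labeled by their half, they move through the arrangements

$$1^{m_1-u}(21)^u2^{m_2-u},\qquad u=0,\dots,m_1-1.$$

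Each transition takes one round of swaps. In every arrangement, consecutive estimates of one half are separated by at most one estimate of the other. A round for one half can thus be performed in three rounds: swap past the separating estimates, exchange, and swap back. Six rounds serve both halves.

We stretch each of the last $\max(1,2^{j-1}/A)$ slots of the first pass by a factor of eight. Every original round is replaced by six. These are followed by $A$ rounds reserved for interleaving, one spare round, and idle padding. This provides the required $m_1-1$ interleaving rounds.

After the first pass, the nodes hold the means of the two halves in alternation. If $m\ge2$, the last spare round is an exchange between nodes $m_1$ and $m_1+1$. As its weight varies, the coefficient of the first mean in the sum over the first $m_1$ nodes covers $[\lfloor m_1/2\rfloor,\lfloor m_1/2\rfloor+1]$. This interval contains $m_1^2/m$, and we choose the weight accordingly. Both halves then have the global mean as their average, so the second pass completes exact averaging.

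*Slot lengths.* Index the slots of $\mathcal P_J(s)$ by binary words $x_J\cdots x_1$. A slot is stretched at level $j$ exactly when $x_j=0$ and the next $\min(a,j-1)$ bits are all $1$. This happens for at most one $j\le a$.

For a uniform word and $j>a$, these events have probability $1/(2A)$. Events involving overlapping bits are incompatible, and events involving disjoint bits are independent. The mean squared slot length is therefore at most

$$64A^2\big(1+63/(2A)\big)^J\le64eA^2.$$

Hence the period lies between $2^JA$ and $C2^JA$.

*Mixing.* A *level-$i$ window* is an aligned group of $2^i$ slots. We claim that its product in $\mathcal P_j(m)$ has entries at most $1/\max(1,\lfloor m/2^{j-i}\rfloor)$. For $i=j$, this is exact averaging. For $i<j$, the product is the direct sum of two such products for the halves, multiplied by doubly stochastic matrices. The claim follows by induction. In $\mathcal P_J(s)$, the entries are thus at most $2^{1-i}$.

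Let $a_i(n)$ be the length of the shortest interval that ends at round $n$ and contains a level-$i$ window. It is at most the length of the current window plus that of the preceding one. By Cauchy–Schwarz and the bound on the slot lengths, its average over $n$ is at most $C2^iA$.

A product of $t<a_i(n)$ rounds ending at $n$ has entries at most $2^{2-i}$, provided that $i=1$ or $t\ge a_{i-1}(n)$. For $t\ge a_J(n)$, all entries equal $1/s$. The sum in the lemma is therefore at most $\sum_{i=1}^J2^{2-i}C2^iA\le CJ^2$. ∎

### 3.7. Worst-node MSD on a general network

A *batch* is a collection of node pairs joined by vertex-disjoint paths of length at most $18$. Exchanges on a batch take $35$ iterations. We swap one estimate along each path until it is next to the other, perform the exchange, and undo the swaps. We call such auxiliary swaps *transit swaps*.

Let $T$ be a rooted spanning tree with ordered children. Form the binary tree $T^*$ in which each node hangs from its preceding sibling, or from its parent if it is a first child. Traverse $T^*$ depth first. List the nodes of even depth at their first visit and those of odd depth at their last visit. This is the classical ordering behind Sekanina's theorem [19].

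Consecutive listed nodes are at most three steps apart on the tour. Indeed, three consecutive unlisted visits cannot include a leaf, two arrivals from above, or two departures upward. The four adjacent steps would have to be up, up, down, down. But then a last visit and a first visit occur at the same depth, and one of them is listed.

**Lemma 4.** *Let $V'$ be the node set of a subtree of $T^*$ that contains the root. Suppose that each node has at most $m\ge1$ of its $T$-children in $V'$. Consider pairs that are at most three places apart in the list restricted to $V'$ and that span disjoint intervals of it. These pairs split into at most $C_1m$ batches, where $C_1$ is an absolute integer.*

*Proof.* The restricted list is the list of the subtree. The pairs correspond to disjoint tour segments of at most nine steps, hence to walks of length at most $18$ in $T$. A node lies on at most $2(m+3)$ of these walks. Greedy coloring gives the batches. ∎

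Choose $T$ with maximum degree $\Delta$, and run the program of Lemma 3 on the list. By Lemma 4, each round fits into a fixed number $d\le C(\Delta+1/r)$ of iterations. A round uses at most $35K$ messages, so taking $d\ge35/r$ meets the budget.

An interval of $t$ iterations contains $\lfloor t/d\rfloor-1$ complete rounds. A squared row norm is at most the largest entry. Hence $\mathcal E_k(\infty)\le Cd\ell^2$ for all $k$, and Lemma 1 completes the proof of (b).

### 3.8. Large subtrees of small degree

For (a), we first show that high degrees are needed only to reach a few nodes.

**Lemma 5.** *For every integer $d\ge16\ell$, some subtree of $G$ with maximum degree at most $d$ misses at most $128K\Psi\ell^2/d$ nodes.*

*Proof.* We begin with a local-improvement argument of the kind introduced by Fürer and Raghavachari [20]. Suppose that no subtree of maximum degree at most $d$ contains a given node set $Z$. We claim that, for some nonempty $S$, at least $d|S|/4$ components of $G-S$ meet $Z$.

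Choose a tree $T\supseteq Z$ minimizing $\sum_{v\in T}4^{\deg v}$. Its leaves belong to $Z$. Let $S_i$ be its set of nodes of degree at least $i$. Among the top $\ell+1$ degree values, some $i>d-\ell$ has $0<|S_{i-1}|\le2|S_i|$. At least $(i-2)|S_i|$ components of $T-S_i$ contain a leaf of $T$.

Leaves from different components cannot be connected in $G-S_{i-1}$. Otherwise, some path with interior outside $T$ joins two components of $T-S_i$, and its ends have degree at most $i-2$. Add this path, and delete an edge of the resulting cycle at a node of $S_i$. The potential changes by at most

$$16K+\tfrac384^i-\tfrac344^i<0,$$

which is a contradiction. Thus $S=S_{i-1}$ proves the claim.

Now start with $Z$ equal to the set of all nodes. While no admissible subtree contains $Z$, take $S$ from the claim. Sort the components $Q$ that meet $Z$ by the dyadic range of $|Q\cap Z|$. Some range contains at least $d|S|/(8\ell)$ of them. Delete the corresponding sets $Q\cap Z$ from $Z$, and repeat.

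Fix a range $[2^a,2^{a+1})$. Let $N\ge1$ be the total number of sets deleted in this range, and let $S'$ be the union of the associated separators. Then $|S'|\le8\ell N/d\le N/2$. The deleted sets are disjoint, so at least $N/2$ of them avoid $S'$.

No component of $G-S'$ meets two of these sets. Indeed, a component meeting $Q\cap Z$ lies inside $Q$, and $Q$ contains no node of another set deleted at the same step or later. Subadditivity of the square root and (2) now give

$$K\Psi\ge\frac{(N2^{a/2}/2)^2}{|S'|}\ge\frac{N2^ad}{32\ell}.$$

This range thus accounts for at most $64K\Psi\ell/d$ deleted nodes. There are at most $2\ell$ ranges. ∎

### 3.9. Network MSD on a general network

The nodes behind hubs must mix slowly, and they should not delay the others. We give each speed its own line, which borrows every third node of the next faster line.

*Classes.* Let $D=4\lceil C_0(\Psi\ell^2+1/r)\rceil$ for a large absolute constant $C_0$. Let $q\ge0$ be least with $3^qD\ge4\Delta$. If $q=0$, part (b) suffices. Otherwise, (6) gives $3^qD\le48\sqrt{K\Psi}$. In particular, $3^q\le K/4$ and $q\le\ell$.

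For $j<q$, Lemma 5 gives a subtree of maximum degree at most $3^jD/4$ that misses at most $K/(200\cdot3^j)$ nodes. For $j=q$, take a spanning tree of maximum degree $\Delta$. These trees intersect one another. Extending within their successive unions gives nested trees $T_0\subseteq\dots\subseteq T_q=T$, where $T_j$ has maximum degree at most $3^jD$.

Root $T$ in $T_0$, and order siblings by the first $T_j$ that contains them. The *rank* of a node is its position among its siblings. Its *class* is the least $j\ge0$ such that all ranks on its path from the root are at most $3^jD$. Let $N_j$ be the set of nodes of class $j$, and put $V_j=N_0\cup\dots\cup N_j$. Then $V_j\supseteq T_j$, and Lemma 4 applies to $V_j$ with $m=3^jD$.

Classes are nondecreasing down $T^*$. For $j\ge2$, the first class-$j$ node on a downward path is preceded by at least $D$ siblings of class $j-1$. Consequently,

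$$\text{nodes of class }j\text{ and of class at most }j-2\text{ are more than }9\text{ apart in }T^*.\tag{8}$$

*Lines and groups.* All sets inherit the order of Section 3.7. Put $\Lambda_0=V_0$. For $1\le j\le q$, let $H_j$ consist of the nodes in positions $3,6,9,\dots$ of $\Lambda_{j-1}$, and put $\Lambda_j=H_j\cup N_j$. With $H_{q+1}=\emptyset$, the *groups* $O_j=\Lambda_j\setminus H_{j+1}$ partition the nodes. Write $U_j=O_j\cup\dots\cup O_q$, which equals $\Lambda_j$ together with the nodes outside $V_j$. The bounds on the missed nodes give

$$\frac K{2\cdot3^j}\le|\Lambda_j|\le\frac{(j+1)K}{3^j},\qquad|U_j|\le2|\Lambda_j|,\qquad|N_j|\le\frac{|\Lambda_j|}{12}\ \ (j\ge1).\tag{9}$$

For $j\ge1$, consecutive nodes of $\Lambda_j$ are of two kinds.

- If both lie in $H_j$, they are three places apart in $\Lambda_{j-1}$.
- If one lies in $N_j$, they are at most three places apart in $V_j$. Otherwise, the three nodes of $V_j$ that follow it toward its partner would have class $j-1$, by (8). They would be consecutive in $\Lambda_{j-1}$, so one of them would lie in $H_j\subseteq\Lambda_j$, a contradiction.

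*Steps.* A *$j$-step* is a set of exchanges on disjoint pairs in $U_j$. It may include any pairs consecutive in $\Lambda_j$, and further pairs forming at most $(q-j)C_13^jD$ batches.

For $j\ge1$, every $j$-step is a product of three $(j-1)$-steps. Each pair of the first kind is handled by swapping both ends inward, exchanging, and swapping back. The two intermediate nodes lie outside $U_j$, so these operations involve no other pair. By Lemma 4, the remaining pairs form at most $(q-j+1)C_13^jD$ batches, which we divide equally among the three steps.

A $0$-step is executed in exactly $d=35(q+1)C_1D$ iterations, with padding if necessary. It uses at most $35K$ messages, so the budget is met.

*Running all groups together.* Each group $O_j$ repeats its own program from Lemma 3. Consecutive nodes of $O_j$ are at most two places apart in $\Lambda_j$, so one round takes three $j$-steps.

Define streams $\mathcal S_q,\dots,\mathcal S_0$ recursively. The stream $\mathcal S_j$ alternates between two blocks. The first is the three $j$-steps of the next round of $O_j$. The second is the $3q$ $j$-steps that implement the next $q$ steps of $\mathcal S_{j+1}$, and it is idle if $j=q$. The network executes $\mathcal S_0$.

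Any $m$ consecutive steps of $\mathcal S_{j+1}$ span between $3m$ and $3(1+1/q)m+3$ steps of $\mathcal S_j$. Hence $m$ steps of $\mathcal S_j$ span between $3^jdm$ and $e3^jd(m+2)$ iterations. The rounds of $O_j$ therefore start at intervals between $c\sigma_j$ and $\sigma_j$, where $\sigma_j=Cq3^jd$. The first starts within $\sigma_j$ iterations.

Stop at the end of a round of $O_q$, as soon as every group has completed its program at least once. All transit swaps have then been undone. The product so far is the orthogonal projection $\mathbf P$ that averages within each group.

*Merging.* For $1\le j\le q$, take each node of $H_j$ whose position in $\Lambda_j$ is $1$ modulo $3$. Average it with its predecessor in $\Lambda_{j-1}$, whose position there is $2$ modulo $3$. These pairs join $O_j$ to $O_{j-1}$ and are disjoint over all $j$. By (9), there are at least $|\Lambda_j|/4\ge|U_j|/8$ of them for each $j$.

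Performing these exchanges takes one $(j-1)$-step for each $j$, hence $p\le3^qd\le Cq\sqrt{K\Psi}$ iterations in all. Call their product $\mathbf M$. The whole procedure is then repeated. By (9) and Lemma 3, its period $P$ satisfies $\max(cK,8p)\le P\le CKD\ell^4$.

Let $\mathbf f$ have zero sum and take the value $f_j$ on $O_j$. Then

$$\|\mathbf f\|^2-\|\mathbf M\mathbf f\|^2\ge\frac1{16}\sum_{j\ge1}|U_j|(f_j-f_{j-1})^2\ge\frac1{16q}\sum_j|O_j|(f_j-f_0)^2\ge\frac{\|\mathbf f\|^2}{16q}.$$

The product over one period is $\mathbf{MP}$. Thus $\mathbf{MP}-\boldsymbol\Pi$ has rank at most $q$ and squared spectral norm at most $1-1/(16q)$. An interval of length $t$ contains $\lfloor t/P\rfloor-1$ full periods, so

$$\sum_{t\ge2P}(\varphi(t)-1/K)\le Cq^2P/K\le CD\ell^6.\tag{10}$$

*Short intervals.* Let $\varphi^\circ(t)$ be the contribution to $\varphi(t)$ of the intervals that avoid the merging phase. Follow the estimates through the transit swaps. Every other exchange in such an interval stays within a group. Up to row and column permutations, the product is therefore a direct sum over the groups.

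The block of $O_j$ contains at least $\lfloor t/\sigma_j\rfloor-1$ complete rounds of its program. Over one period, the first of these rounds has probability at most $C$ times uniform. The squared Frobenius norm of the block is at most $|O_j|$ times its largest entry. Lemma 3 and (9) give

$$\sum_{t\le P}\varphi^\circ(t)\le\frac{(q+1)P}K+\frac CK\sum_j|O_j|\sigma_j\ell^2\le CD\ell^6.\tag{11}$$

For $t\le4p$, we have $\varphi(t)\le\varphi^\circ(t)+5p/P$. The extra terms sum to at most $20p^2/P\le Cq^2\Psi$.

For $4p<t\le P$, every interval of length $t$ contains at least $t/4$ subintervals of length $\lceil t/8\rceil$ that avoid the merging phase. Each of them bounds its Frobenius norm, and each lies in at most $t$ intervals of length $t$. Hence $\varphi(t)\le4\varphi^\circ(\lceil t/8\rceil)$.

Monotonicity of $\varphi$ covers $P<t<2P$. Combining these bounds with (10) and (11) gives

$$\mathcal E(\infty)\le CD\ell^6\le C(\Psi+1/r)\ell^8.$$

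Lemma 1 completes the proof of Theorem 1. ∎

### 3.10. Nodes with different statistics

The schedule of (a) remains effective when the nodes differ, even if none of them can identify $\mathbf h$ alone. Keep the independence assumptions, but allow node-dependent distributions with

$$E(\mathbf x_{k,n}\mathbf x_{k,n}^T)^2\preceq\beta_1^2\mathbf I,\qquad\zeta_k^2\operatorname{tr}\mathbf R_k\le\sigma^2,\qquad K^{-1}\sum_k\mathbf R_k\succeq\nu\mathbf I\succ0.$$

Put $\chi=\beta_1/\nu$. For a pairwise schedule, let $\theta_t=\max_n\|\boldsymbol\Phi_n(t)-\boldsymbol\Pi\|_2$ and $\tau=1+\sum_t\theta_t$. The schedule of (a) has $\tau\le CK(\Psi+1/r)\ell^7$, by the bounds on $P$ and on $\mathbf{MP}-\boldsymbol\Pi$ (or by exact averaging if $q=0$).

**Proposition 2.** *Let $\mathbf w_n^c$ be the estimate of the fully connected network on the same data, with all estimates starting from a common vector. For a pairwise schedule with $\vartheta=\mu\beta_1\chi\tau\le1/16$,*

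$$\limsup_{N\to\infty}\frac1{NK}\sum_{n\le N}\sum_kE\|\mathbf w_{k,n}-\mathbf w^c_n\|^2\le9\chi^2\mu^2\sigma^2\big(\mathcal E(\infty)+\tau/K\big).$$

*For the schedule of (a), this is at most $C\chi^2\mu^2\sigma^2(\Psi+1/r)\ell^8$.*

*Proof.* We use the usual separation into centroid and disagreement, as in [21]. Fix the phase, and let $\bar{\mathbf w}_n$ be the network average. Put

$$u_n=E\|\bar{\mathbf w}_n-\mathbf h\|^2,\qquad\delta_n=K^{-1}\sum_kE\|\mathbf w_{k,n}-\bar{\mathbf w}_n\|^2,\qquad s_n=E\|\bar{\mathbf w}_n-\mathbf w_n^c\|^2.$$

Separating conditional means from the uncorrelated noise terms gives

$$u_n\le(1-\mu\nu)u_{n-1}+\mu\nu\chi^2\delta_{n-1}+\mu^2\big(\sigma^2+\beta_1^2(u_{n-1}+\delta_{n-1})\big)/K,$$

$$s_n\le(1-\mu\nu)s_{n-1}+\mu\nu\chi^2\delta_{n-1}+\mu^2\beta_1^2(s_{n-1}+\delta_{n-1})/K.$$

Unrolling the disagreement and applying Cauchy–Schwarz to its drift gives

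$$\delta_n\le\frac{2\mu^2\sigma^2}K\sum_t\|\boldsymbol\Phi_n(t)-\boldsymbol\Pi\|_F^2+4\mu^2\beta_1^2\tau\sum_{t\le n}\theta_t(u_{n-t}+\delta_{n-t}).$$

Average over $n\le N$, and denote the averages by bars. Up to terms of order $1/N$, we find

$$\bar u+\bar\delta\le3\chi^2\bar\delta+\frac{2\mu\sigma^2}{\nu K},\qquad\bar\delta\le2\mu^2\sigma^2\mathcal E(\infty)+\frac{4\vartheta^2}{\chi^2}(\bar u+\bar\delta),\qquad\bar s\le2\chi^2\bar\delta.$$

Hence $\bar\delta\le3\mu^2\sigma^2(\mathcal E(\infty)+\tau/K)+O(1/N)$. The quantity to be bounded is $\bar s+\bar\delta\le3\chi^2\bar\delta+O(1/N)$. ∎

## 4. Examples

The following statements concern large $K$ and the step-sizes of Theorem 1 and Proposition 1.

*Lines.* The optimal excess is $\Theta(\ell^2/r)$. Fixed balanced weights and independent balanced link selection give at least a multiple of $K/r$. An unbalanced instance of RC-DLMS already loses at first order in $\mu$.

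*Spiders.* Join $m$ paths of equal length at one hub. Then $\Psi$ and $\Delta$ are both of order $m$. Up to polylogarithmic factors, the optimal excess stops improving once the budget exceeds $1/m$, however many links the nodes use.

*A line with one hub.* Attach $\lfloor\sqrt K\rfloor$ leaves to one node of a line. Then $\Delta$ is of order $\sqrt K$, while $\Psi=O(1)$. For $r=1$, the network excess can be polylogarithmic, but some node always has excess at least a multiple of $\sqrt K$.

*Complete graphs.* If $K$ is a power of two, cycling through the hypercube matchings gives $\mathcal E_k(\infty)\le1$. A line also has $\Delta=2$ and $\Psi\le2$. By (c), a gap of order $\ell^2$ is therefore unavoidable in any characterization that uses only these two quantities.

## 5. Conclusion

For identical nodes, balanced schedules and small step-sizes, we determined how the optimal excess MSD of diffusion LMS depends on the graph and the communication budget. The result is tight up to polylogarithmic factors and an additive $O(\mu^2)$ term on every connected graph, and up to a constant factor on long lines and rings. One scheduled link per node suffices to attain these limits.

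The schedules require knowledge of the graph and a common clock, and their guarantees are averages over a period. The constants are large, and we do not claim that the exponent $8$ is optimal. The lower bounds do not cover algorithms with additional memory or unbalanced weights tuned to a particular step-size.
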